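# On the Power and the Limits of Encoding Concept Languages into Horn Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kietz [2002] encoded the description logic $\mathcal{ALN}$ into determinate Horn clauses, turning subsumption into $\theta$-subsumption. We ask which other languages can be given to an ILP system in this way.

With indeterminate clauses, every language with subsumption in NP and polynomially bounded generalization chains has an encoding of polynomial size. Determinate clauses of bounded arity are much weaker, even with unbounded depth, interval constraints and bounded local parts. Suppose that concepts, examples and least common subsumers of $O(\log M)$ examples have such codes of size $M$. Then for each distribution there are $2^{O(\log^3(M/\varepsilon))}$ propositional features such that every concept is, up to error $\varepsilon$, a conjunction of at most $M$ of them. Superpolynomially many features can be necessary.

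It follows that such encodings need size $2^{s^{\Omega(1)}}$ for concepts of size $s$, both in $\mathcal{EL}$ and in $\mathcal{ALN}$ with deterministic acyclic terminologies. These bounds use no complexity assumption, and they hold for fragments in which subsumption is polynomial.

## 1 Introduction

Kietz [2002] showed that a description logic can be learned without a new learning algorithm. He translated $\mathcal{ALN}$ terms into Horn clauses with interval constraints. Subsumption becomes $\theta$-subsumption, and the least common subsumer (lcs) becomes the least general generalization (lgg) of Plotkin [1970]. The clauses are determinate, because each indeterminate relation is replaced by a single aggregated description of its fillers. They also stay small under generalization, so no bound on their depth is needed. Kietz proposed to extend this work to terminological axioms.

This raises a general question. Is the encoding a special property of $\mathcal{ALN}$, or can every reasonable concept language be compiled into clauses? The $\theta$-subsumption order is known to contain every countable partial order, see [Hubička and Nešetřil, 2005], but this says nothing about polynomial size. Complexity theory is no obstacle for languages with polynomial subsumption, since a deep determinate clause can evaluate a Boolean circuit [Cohen, 1993].

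We show that the answer depends on determinacy.

- Indeterminate clauses encode every language with subsumption in NP and polynomially bounded chains, in polynomial size (Theorem 1).
- A determinate encoding of bounded arity and any depth, under which generalizations of a few examples stay small, can be replaced by a quasi-polynomial attribute-value table (Theorem 2). A polynomial table does not always suffice (Theorem 4).
- Hence no polynomial encoding of this kind extends to existential restrictions or to terminologies. The codes must have size $2^{s^{\Omega(1)}}$, however they are computed (Theorem 3).

In section 2 we define encodings and construct the general one. In section 3 we turn to determinate encodings. We relate them to prediction preserving reductions (3.1) and to propositionalisation (3.2), show how their variable bindings can be predicted (3.3), and build the table (3.4). In section 4 we derive the lower bounds. Logarithms are to base 2.

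## 2 Encodings into Horn Logic

We use function-free Horn clauses with the interval constraints of [Kietz, 2002]. A constant can be simulated by a variable with a unary predicate of its own.

**Definition 1 (clause, match, size).** *A clause is a finite set of literals. Every literal has at least one argument, and each argument is a variable or an interval $[a..b]$. A* match *of $G$ into $G'$ is a map $\theta$ from the variables of $G$ to those of $G'$ with the following property. For every literal of $G$ there is a literal of $G'$ with the same sign and predicate, which has $\theta(V)$ in place of each variable $V$, and an interval $[a'..b']$ with $a\le a'$ and $b'\le b$ in place of each interval $[a..b]$. We write $G\vdash_\theta G'$ if a match exists. The* size *of a clause is its length in bits.*

The composition of two matches is a match. A clause of size at most $M$ has at most $M$ symbols, and there are fewer than $2^{M+1}$ such clauses.

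**Definition 2 (concept language, encoding).** *A* concept language *is a set with a preorder, where $D\sqsubseteq C$ means that $C$ subsumes $D$. Its* height *is the largest number of concepts in a strict chain. An* encoding *maps every concept $C$ to a clause $\Phi(C)$, its* code, *such that*
$$D\sqsubseteq C\quad\text{iff}\quad \Phi(C)\vdash_\theta\Phi(D).$$

An encoding also determines the lcs. A concept $E$ subsumes both $C$ and $D$ iff $\Phi(E)\vdash_\theta lgg(\Phi(C),\Phi(D))$. So the lcs, if it exists, is the most specific concept whose code subsumes the lgg. We do not require the lgg itself to be a code.

If $\Phi$ is computable in polynomial time, then subsumption is in NP. For languages of polynomial height there is a converse.

**Theorem 1 (Encoding languages of polynomial height).** *Let $\mathcal L_n\subseteq\{0,1\}^n$, $n\ge1$, be concept languages of height at most $H$, polynomial in $n$. Suppose that the relation "$C,D\in\mathcal L_n$ and $D\sqsubseteq C$" is in NP. Then $\mathcal L_n$ has an encoding of polynomial size, with arity at most 3 and without intervals.*

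*The encoding is computable in polynomial time if normal forms are, together with a rank in $\{1,\dots,H\}$ that strictly increases under strict specialization.*

*Proof.* Replace every concept by a fixed representative of its equivalence class, and fix a rank. One always exists, namely the length of the longest strict chain descending to the concept.

By [Cook, 1971] we can construct in polynomial time a 3-CNF $\psi(x,y,z)$ such that $\exists z\,\psi(x,y,z)$ holds iff $x,y\in\mathcal L_n$ and $y\sqsubseteq x$. Take disjoint tuples $x^1,\dots,x^H,z^2,\dots,z^H$ of Boolean variables, which we call *cells*. The cells of $x^l$ and $z^l$ have level $l$. The *constraints* of level $l$ are the disjunctions of $\psi(x^{l-1},x^l,z^l)$. We may assume that each has three distinct cells.

For a concept $C$ of rank $r$, give every cell $c$ a domain:

- the corresponding bit of $C$ alone, if $c$ belongs to $x^r$;
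- $\{0,1\}$, for all other cells of level at most $r$;
- $\{*\}$, for cells of level above $r$.

The clause $\Phi(C)$ has the head $h(V_0)$ and a variable $V_{c,b}$ for every cell $c$ and every $b$ in its domain. Its body contains

1. $t_c(V_0,V_{c,b})$ for each of these variables;
2. $val_b(V_{c,b})$ whenever $b\in\{0,1\}$;
3. $p_\kappa(V_{c_1,b_1},V_{c_2,b_2},V_{c_3,b_3})$ for every constraint $\kappa$ on cells $c_1,c_2,c_3$ and all values $b_1,b_2,b_3$ from their domains, provided that $\kappa$ has level above $r$ or is satisfied by these values.

Let $C$ and $D$ have ranks $r$ and $r'$.

*Suppose $D\sqsubseteq C$.* If $C=D$, the identity is a match. Otherwise $r<r'$. Define an assignment $\alpha$ by $x^l=C$ for $r\le l<r'$ and $x^{r'}=D$. As $C\sqsubseteq C$ and $D\sqsubseteq C$, it extends to $z^{r+1},\dots,z^{r'}$ so that all constraints of levels $r+1,\dots,r'$ hold.

Map $V_{c,*}$ to $V_{c,\alpha(c)}$ for the cells of levels $r+1,\dots,r'$, and map every other variable to itself. All images occur in $\Phi(D)$, and literals of the first two kinds are preserved. For a literal $p_\kappa$ there are three cases. Up to level $r$, its values satisfy $\kappa$ and are unchanged. From level $r+1$ to $r'$, its image carries the values of $\alpha$, which satisfy $\kappa$. Above level $r'$, the clause $\Phi(D)$ contains all combinations of values. So the map is a match.

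*Suppose $\theta$ is a match.* By the literals $t_c$, it preserves cells. By the literals $val_b$, we have $r\le r'$, and $\theta$ preserves the bits of $x^r$. If $r=r'$, this gives $C=D$.

Otherwise, every cell in $x^r$ or of level $r+1,\dots,r'$ has exactly one variable in $\Phi(C)$. The images of these variables define a Boolean assignment with $x^r=C$ and $x^{r'}=D$. By the literals $p_\kappa$, it satisfies all constraints of levels $r+1,\dots,r'$. Hence $D=x^{r'}\sqsubseteq\dots\sqsubseteq x^r=C$. $\square$

For example, the nonempty affine subspaces of $\mathbb F_2^n$ have a polynomial-time encoding, with codimension plus one as the rank. The construction relies on indeterminacy, since a match guesses a whole chain of intermediate concepts.

## 3 Determinate Encodings

From now on we fix a set $\mathcal C$ of *targets* and a set $X$ of *examples* in a concept language. A concept $C$ *covers* an example $e$ if $e\sqsubseteq C$.

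Kietz transfers learnability from clauses with a determinate part and small local parts [Kietz and Lübbe, 1994]. The following notion includes these clauses and ignores their depth.

**Definition 3 (fixed variable, block, width).** *A variable of $\Phi(C)$ is* fixed *if, for every $e\in X$, all matches of $\Phi(C)$ into $\Phi(e)$ agree on it. Connect two literals of $\Phi(C)$ if they share a variable that is not fixed. The connected components are the* blocks. *The* width *of $\Phi$ is the largest number of argument positions in a block of a code $\Phi(C)$ with $C\in\mathcal C$. If $\mathcal C$ and $X$ are not specified, both are the whole language.*

Determinate clauses of arity $j$ have width at most $j$. With local parts of at most $\ell$ literals, the width is at most $j\ell$. Shrinking $\mathcal C$ or $X$ cannot increase the width.

**Definition 4 (interpolant, bounded encoding).** *An* interpolant *of $e_1,\dots,e_k\in X$ is a concept $I$ that covers all $e_i$ and satisfies $I\sqsubseteq C$ for every $C\in\mathcal C$ covering all $e_i$. Let $M\ge2$ and $k=4\lceil\log M\rceil$. An encoding is* $M$-bounded *if all targets and examples have codes of size at most $M$, and every $k$-tuple of examples has an interpolant whose code has size at most $M$.*

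The lcs is always an interpolant. So the condition holds whenever the codes of targets, examples and least common subsumers stay small, which is what a bottom-up learner in the style of Golem [Muggleton and Feng, 1992] relies on.

### 3.1 The relation between encodings and prediction preserving reductions

A prediction preserving reduction, as used in [Cohen, 1995], translates concepts and examples by two unrelated maps. An example may then hold the truth tables of the Boolean gates, and a concept may be a circuit. In this way determinate clauses express any polynomial-time coverage test.

An encoding uses one map for both. The code of an interpolant must accept the matches of all targets that cover its examples, and it must itself match these examples. This double role is what we exploit.

### 3.2 The relation between determinate clauses and propositionalisation

A *feature* is a function $X\to\{0,1\}$, i.e. a column of an attribute-value table. Determinate clauses of constant depth and arity can be turned into conjunctions of features by listing all possible literals [Lavrač et al., 1991; Džeroski et al., 1992]. At unbounded depth this list is exponentially long. Kietz [2002] notes that his codes avoid the problem because they are trees.

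We assume neither bounded depth nor tree shape. Our features locate a variable in an example by comparing that example with a few reference examples.

### 3.3 Predicting the bindings of fixed variables

Let $\Phi$ be $M$-bounded, and number the variables of each $\Phi(e)$ by elements of $[M]=\{1,\dots,M\}$. A fixed variable $V$ of $\Phi(C)$ defines a partial function $g_{C,V}$ from $X$ to $[M]$. It is defined on the examples covered by $C$ and returns the image of $V$.

**Lemma 1 (There are few binding patterns).** *For every $\bar e\in X^k$ there is a set $P(\bar e)\subseteq[M]^k$ of at most $M$ tuples that contains $(g_{C,V}(e_1),\dots,g_{C,V}(e_k))$ whenever $C\in\mathcal C$ covers all $e_i$ and $V$ is a fixed variable of $\Phi(C)$.*

*Proof.* Choose an interpolant $I$ with a code of size at most $M$, and matches $\sigma_i$ of $\Phi(I)$ into $\Phi(e_i)$. Let
$$P(\bar e)=\{(\sigma_1(U),\dots,\sigma_k(U)) \mid U \text{ is a variable of }\Phi(I)\}.$$
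If $C$ covers all $e_i$, there is a match $\tau$ of $\Phi(C)$ into $\Phi(I)$. Then $\sigma_i\circ\tau$ is a match into $\Phi(e_i)$. As $V$ is fixed, $g_{C,V}(e_i)=\sigma_i(\tau(V))$ for every $i$. $\square$

We fix these sets $P(\bar e)$. Let $S$ be a sequence of $m$ examples, and let $T=\lceil 8\ln(2m)\rceil$.

**Definition 5 (selector).** *A* basic selector *over $S$ is given by an index $i\in[k]$, reference examples $e_j$ from $S$ for all $j\ne i$, and numbers $y_1,\dots,y_{i-1}\in[M]$. On input $e\in X$ it sets $e_i=e$ and takes the tuples of $P(\bar e)$ that begin with $y_1,\dots,y_{i-1}$. It returns the number in $[M]$ that is most frequent as their $i$-th entry. A* selector *returns the most frequent output of $T$ basic selectors. Ties go to the smallest number.*

Selectors are total functions on $X$. Their number is at most
$$N_0=\big(k(mM)^k\big)^T=2^{O(\log^3(Mm))}.$$

The next lemma is a variant of the disambiguation theorem for partial concept classes of Alon et al. [2021]. Its proof combines halving [Littlestone, 1988] with the majority vote of [Freund, 1995; Moran and Yehudayoff, 2016].

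**Lemma 2 (Selectors reproduce the bindings).** *Let $C\in\mathcal C$ cover some example of $S$, and let $V$ be a fixed variable of $\Phi(C)$. Some selector over $S$ agrees with $g=g_{C,V}$ on all examples of $S$ covered by $C$.*

*Proof.* Let $S_C$ be the set of these examples. Take any $\bar e\in S_C^k$ and put $y_j=g(e_j)$. Let $b_i$ be the basic selector given by $i$, the $e_j$ with $j\ne i$, and $y_1,\dots,y_{i-1}$. Let $P_i$ be the set of tuples of $P(\bar e)$ that begin with $y_1,\dots,y_{i-1}$.

If $b_i(e_i)\ne y_i$, then another value is at least as frequent as $y_i$ at position $i$ of $P_i$. Hence $|P_{i+1}|\le|P_i|/2$. By Lemma 1, $|P_1|\le M$ and $P_{k+1}\neq\emptyset$. So $b_i(e_i)\ne y_i$ for at most $\log M\le k/4$ indices $i$.

Let $\nu$ be any distribution on $S_C$. Draw $\bar e$ from $\nu^k$ and $i$ uniformly. Then $b_i$ is independent of $e_i$, so its expected error under $\nu$ is at most $1/4$. Thus for every $\nu$ some basic selector has error at most $1/4$.

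By the minimax theorem, there is a distribution on basic selectors that errs with probability at most $1/4$ on each single $e\in S_C$. Draw $T$ of them independently. By Hoeffding's inequality, at least half of them err on $e$ with probability at most $\exp(-T/8)\le1/(2m)$. So with positive probability the majority is correct on all of $S_C$. $\square$

### 3.4 Propositionalising an encoding

**Theorem 2 (Bounded encodings of small width are almost propositional).** *Let $\Phi$ be an $M$-bounded encoding of width $w$.*

(a) *For every sequence $S$ of $m$ examples there is a set of $2^{O(w\log^3(Mm))}$ features with the following property. For every $C\in\mathcal C$, some conjunction of at most $M$ of them is true on all examples of $S$ covered by $C$, and false on all examples of $X$ not covered by $C$.*

(b) *For every distribution $\mu$ on $X$ and every $0<\varepsilon<1$ there is a set of $2^{O(w\log^3(M/\varepsilon))}$ features such that every $C\in\mathcal C$ agrees with a conjunction of at most $M$ of them outside a set of measure at most $\varepsilon$.*

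*The constants are absolute.*

*Proof.* (a) A feature is described by a list of literals with at most $w$ argument positions in total. Its signed predicates and its interval bounds are named by their places in the codes of $S$, with at most $mM$ choices each. Every variable argument is either a selector over $S$ or one of $w$ local variables.

To evaluate the feature on $e$, bind each selector to the variable of $\Phi(e)$ whose number it returns. The feature is true if these variables exist and the local variables can be bound so that all literals are matched in $\Phi(e)$. We add the constant feature *false*. Since $w\le M$, the number of descriptions is at most
$$N=1+(mM+1)^w\big(N_0+w+(mM)^2\big)^w=2^{O(w\log^3(Mm))}.$$

If $C$ covers no example of $S$, use *false*. Otherwise, for each covered example $e$ of $S$, choose a match $\theta_e$ and a matching literal for every literal of $\Phi(C)$. In every interval of $\Phi(C)$, replace the lower bound by the least lower bound it is matched to, and the upper bound by the greatest. Call the result $G$. Then $\Phi(C)\vdash_\theta G$, every $\theta_e$ is a match of $G$, and all predicates and bounds of $G$ occur in the codes of $S$.

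Replace each fixed variable in $G$ by a selector from Lemma 2, using the same selector for all its occurrences. Every block becomes a feature. Consider the conjunction of these at most $M$ features.

On a covered example $e$ of $S$, the selectors agree with $\theta_e$, and $\theta_e$ supplies the local bindings. So the conjunction is true. Conversely, let it be true on any $e\in X$. Different blocks share only fixed variables, so their bindings combine to a match of $G$ into $\Phi(e)$. Hence $\Phi(C)\vdash_\theta\Phi(e)$, and $C$ covers $e$.

(b) Draw $S$ from $\mu^m$. We use the compression argument of Littlestone and Warmuth [1986]. Descriptions refer to examples by their positions in $S$, so the set of descriptions does not depend on $S$. A description that is ill-formed for $S$ denotes *false*.

Fix a target $C$ and a list of at most $M$ descriptions. The list refers to at most $R=2MwkT$ positions, and the examples at these positions determine the conjunction. The other examples are independent of it. So the probability that the conjunction agrees with $C$ on $S$ and has error above $\varepsilon$ is at most $\exp(-\varepsilon(m-R))$.

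There are at most $(N+1)^M$ lists and fewer than $2^{M+1}$ inequivalent targets. Both $R$ and the logarithms of these two numbers are $O(M^2\log^3(Mm))$. For $m=\lceil(M/\varepsilon)^c\rceil$ with a large absolute constant $c$, the union bound is therefore below 1. For some $S$ of this length, all conjunctions given by (a) have error at most $\varepsilon$. $\square$

The table is built from unlabelled examples. If $w$ is constant, and codes, interpolants and the matches $\sigma_i$ are computable in polynomial time, then it is computable in quasi-polynomial time.

## 4 Applying the results

### 4.1 Counting features

We need a lower bound on the size of a table. It comes from the correlation argument known from statistical query learning [Blum et al., 1994].

**Lemma 3 (Uncorrelated concepts need many features).** *Let $\mu$ be a distribution on $X$, let $\rho>0$ and $L\ge1$, and put $\beta=\rho/(4L)$. Let $\chi_a:X\to\{-1,0,1\}$, $a\in A$, satisfy $\mu(\chi_a=-1)\ge\rho$ and $|\mathbb E[\chi_a\chi_b]|\le\beta^2/2$ for $a\ne b$. Suppose that every set $\{\chi_a=1\}$ agrees, up to error $\beta$, with a conjunction of at most $L$ features from $F$. Then $|F|\ge|A|\beta^2/2$.*

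*Proof.* The conjunction for $a$ is false on a part of $\{\chi_a=-1\}$ of measure at least $\rho/2$. So one of its features $f$ is false on a part of measure at least $\rho/(2L)=2\beta$. Within $\{\chi_a=1\}$, this feature is false on measure at most $\beta$. Hence $\mathbb E[(f-1)\chi_a]\ge\beta$.

Suppose the same $f$ is obtained for $t$ indices $a$. Summing over them, the Cauchy–Schwarz inequality gives
$$t^2\beta^2\le\mathbb E\Big[\big(\textstyle\sum_a\chi_a\big)^2\Big]\le t+t^2\beta^2/2 .$$
So $t\le2/\beta^2$. $\square$

### 4.2 Terminologies and existential restrictions

Call an acyclic terminology *deterministic* if every axiom defines a name as a conjunction of primitive concepts and at most one value restriction $\forall r.B$ per role, where $B$ is a name. A concept is such a terminology with a distinguished name. This is a fragment of $\mathcal{ALN}$ with terminologies. Its subsumption problem is inclusion of deterministic finite automata [Nebel, 1990], and so it is polynomial.

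The logic $\mathcal{EL}$ has $\top$, primitive concepts, $\sqcap$ and $\exists r.C$. Here $D\sqsubseteq C$ iff every primitive conjunct of $C$ is one of $D$, and for every conjunct $\exists r.C'$ of $C$ there is a conjunct $\exists r.D'$ of $D$ with $D'\sqsubseteq C'$ [Baader et al., 1999]. This test is polynomial too.

**Theorem 3 (Encodings of small width must be large).** *Let $n$ be a sufficiently large power of two. Every encoding of width $w$ of one of the following languages has a code of size $2^{\Omega((n/w)^{1/3})}$:*

1. *the nonempty affine subspaces of $\mathbb F_2^n$, ordered by inclusion;*
2. *deterministic acyclic terminologies with $O(n^2)$ axioms, two roles and one primitive concept;*
3. *$\mathcal{EL}$ terms with $O(n^3)$ symbols.*

*Proof.* In each language we give targets $C_a$ for $a\in\mathbb F_2^n\setminus\{0\}$ and examples $e_p$ for $p\in\mathbb F_2^n$, such that $C_a$ covers $e_p$ iff $a\cdot p=0$. We also give an interpolant for every $n$-tuple $e_{p^1},\dots,e_{p^n}$.

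This suffices. Let $M\ge 2$ bound the sizes of all their codes. If $4\lceil\log M\rceil>n$, the claim holds. Otherwise the encoding is $M$-bounded, since shorter tuples can be padded by repetition. Apply Theorem 2(b) with uniform $p$ and $\varepsilon=1/(8M)$. Then apply Lemma 3 to the orthogonal functions $\chi_a(e_p)=(-1)^{a\cdot p}$, with $\rho=1/2$ and $L=M$. We obtain
$$2^{O(w\log^3M)}\ \ge\ \frac{2^n-1}{128M^2},$$
and thus $w\log^3M=\Omega(n)$.

*Affine subspaces.* Let $C_a$ be the hyperplane $a\cdot x=0$, and let $e_p=\{p\}$. The affine hull is an interpolant.

*Terminologies.* Read a binary word $u$ as a chain of the two roles, and let $B$ be the primitive concept. For a finite set $K$ of words, let $[K]$ be the conjunction of all $\forall u.B$ with $u\in K$. Then $[K']\sqsubseteq[K]$ iff $K\subseteq K'$. Indeed, if $u\in K\setminus K'$, a single $u$-path with $B$ false only at its end satisfies $[K']$ but not $[K]$. An acyclic deterministic automaton for $K$ gives a deterministic terminology for $[K]$, with one axiom per state.

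We use words $u_1\cdots u_n$ made of $n$ segments $u_i\in\mathbb F_2^n$: 
$$\begin{aligned}
C_a&=[\{u_1\cdots u_n\mid u_i=a\text{ for all }i\}],\\
e_p&=[\{u_1\cdots u_n\mid u_i\cdot p=0\text{ for some }i\}],\\
I&=[\{u_1\cdots u_n\mid u_i\cdot p^i=0\text{ for all }i\}].
\end{aligned}$$
Each automaton stores at most the position, one parity bit and one flag, so it has $O(n^2)$ states. By the inclusion criterion, $C_a$ covers $e_p$ iff $a\cdot p=0$. Moreover, $I$ covers every $e_{p^i}$, and $I\sqsubseteq C_a$ whenever all $a\cdot p^i$ are zero.

*$\mathcal{EL}$ terms.* Halve the index set $[n]$ recursively. For each part $J$ and each bit $b$ we define terms $Q_a(J)$, $T_p(J,b)$ and $U(J)$. For $J=\{i\}$, let $Q_a(J)=B_{a_i}$ and $U(J)=B_0\sqcap B_1$, and let $T_p(J,b)$ be the conjunction of those $B_c$ with $c\,p_i=b$. If $J$ has halves $J_1,J_2$, write $\langle C,D\rangle$ for $\exists r.(\exists r_1.C\sqcap\exists r_2.D)$ and put
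$$\begin{aligned}
Q_a(J)&=\langle Q_a(J_1),Q_a(J_2)\rangle,\qquad U(J)=\langle U(J_1),U(J_2)\rangle,\\
T_p(J,b)&=\langle T_p(J_1,0),T_p(J_2,b)\rangle\sqcap\langle T_p(J_1,1),T_p(J_2,b+1)\rangle .
\end{aligned}$$
By induction, $T_p(J,b)\sqsubseteq Q_a(J)$ iff $\sum_{i\in J}a_ip_i=b$ in $\mathbb F_2$. Likewise, $U(J)$ is subsumed by every $Q_a(J)$ and every $T_p(J,b)$.

Write $Q_a$, $T_p$ and $U$ for the terms with $J=[n]$ and $b=0$. They have $O(n)$, $O(n^2)$ and $O(n)$ symbols. With new roles $s_1,\dots,s_n$, let
$$\begin{aligned}
C_a&=\exists r.\big(\sqcap_i\,\exists s_i.Q_a\big),\\
e_p&=\sqcap_i\,\exists r.\big(\exists s_i.T_p\ \sqcap\ \sqcap_{j\ne i}\,\exists s_j.U\big),\\
I&=\exists r.\big(\sqcap_i\,\exists s_i.T_{p^i}\big).
\end{aligned}$$
Then $e_p\sqsubseteq C_a$ iff $T_p\sqsubseteq Q_a$, i.e. iff $a\cdot p=0$. The term $I$ subsumes the $i$-th conjunct of $e_{p^i}$, and $I\sqsubseteq C_a$ whenever all $a\cdot p^i$ are zero. $\square$

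Together with Theorem 1, the first language shows that indeterminacy can reduce the size of an encoding from $2^{\Omega(n^{1/3})}$ to polynomial.

The second shows that no polynomial encoding of constant width extends that of [Kietz, 2002] to terminologies. This remains true after the source of their coNP-hardness has been removed.

The third concerns the replacement of indeterminate relations by determinate aggregations. $\mathcal{EL}$ terms are tree-shaped clause bodies, so they occur among the Carin-$\mathcal{ALN}$ rules. Even for them, no aggregation into determinate clauses of polynomial size and bounded arity preserves the generality order exactly.

### 4.3 A polynomial table does not suffice

The quasi-polynomial bound of Theorem 2 cannot be made polynomial, even if all least common subsumers are small.

**Theorem 4 (Superpolynomially many features can be necessary).** *For infinitely many $M$ there is a language of determinate clauses of arity at most 2, closed under lcs and with all clauses of size at most $M$, together with a distribution on examples, such that the following holds. For every constant $c\ge 1$ and sufficiently large $M$, approximating every concept up to error $M^{-c-1}$ by a conjunction of at most $M^c$ features from a common set requires*
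$$2^{\Omega\left((\log M/\log\log M)^2\right)}$$
*features.*

*Proof.* An example is an automaton that adds the bits attached to the letters of a word, with half of the letters undefined. A few examples generate only a few combinations of states. Many examples have only a few defined letters in common. In both cases the lcs is small, although the language contains many almost uncorrelated concepts. The complete proof is in appendix A. $\square$

## 5 Summary and Outlook

We have studied how far a change of representation can extend the reach of $\theta$-subsumption. Indeterminate clauses encode all languages of polynomial height with subsumption in NP. Polynomially bounded encodings of constant width reduce, under each distribution and up to inverse polynomial error, to conjunctions over a quasi-polynomial table. This rules out polynomial encodings of constant width for $\mathcal{EL}$ and for deterministic terminologies.

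Three questions remain open. We do not know whether the height bound in Theorem 1 can be dropped. We do not know whether its encoding can be chosen so that the lgg of two codes is equivalent to the code of their lcs, as it is for $\mathcal{ALN}$. Finally, Theorems 2 and 4 leave the power of $\log M$ in the exponent between 2 and 3.

## A. Appendix: Proof of Theorem 4

**The examples.** Let $q$ be large. A *letter* is a pair $(i,\alpha)\in[q]\times[2^q]$. A *labelling* $x$ gives each letter the value 0 or 1, or leaves it undefined. For $a\in A=[2^q]^q$, put
$$\chi_a(x)=(-1)^{\sum_i x(i,a_i)}$$
if all these values are defined, and $\chi_a(x)=0$ otherwise.

Draw a list $X$ of $2^{q^2}$ labellings. All entries are independent: undefined with probability $1/2$, and 0 or 1 with probability $1/4$ each. Let $\mu$ be uniform on the list, and let $\gamma=2^{-q^2/4}$. With positive probability the following hold.

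1. Any $4q$ members of $X$ have fewer than $2q^2$ defined letters in common.
2. $|\mathbb E_\mu[\chi_a\chi_b]|\le\gamma$ for all $a\ne b$.
3. Both $\mu(\chi_a=1)$ and $\mu(\chi_a=-1)$ are at least $2^{-q-2}$, for all $a$.

The first property fails with probability at most
$$\big(2^{q^2}\big)^{4q}\,(q2^q)^{2q^2}\,2^{-8q^3}\le2^{-q^3}.$$
The quantities in the other two properties are averages of $2^{q^2}$ independent variables in $[-1,1]$, with expectations 0 and $2^{-q-1}$ respectively. By Hoeffding's inequality, each deviates by more than $\gamma$ with probability at most $2\exp(-2^{q^2/2-1})$. There are $O(2^{2q^2})$ such quantities, and $\gamma\le2^{-q-2}$. So we can fix a list with all three properties.

**The language.** For every nonempty $E\subseteq X$ we define a clause $\Pi(E)$ whose variables are pairs $(i,\bar b)$ with $\bar b\in\mathbb F_2^E$. Start with the head $h((0,\bar0))$. For every variable $(i-1,\bar b)$ already introduced, and every letter $(i,\alpha)$ defined in all members of $E$, add the literal
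$$f_{i,\alpha}\Big((i-1,\bar b),\ \big(i,\ \bar b+(x(i,\alpha))_{x\in E}\big)\Big).$$
Finally add $acc((q,\bar0))$ if this variable has been introduced.

The language consists of all $\Pi(E)$, ordered by $\theta$-subsumption. The example $x$ is $\Pi(\{x\})$. The clauses are determinate, because every $f_{i,\alpha}$ is functional and every variable is reachable from the head.

The clause $\Pi(E\cup E')$ is, up to renaming, the part of the lgg of $\Pi(E)$ and $\Pi(E')$ that is reachable from the head along these functions. Any common subsumer in the language matches into this part. So it is their lcs.

If $|E|<4q$, there are at most $2^{4q}$ variables for each $i$. Otherwise property 1 leaves at most $(2q^2)^q$. Each variable has at most $2^q$ outgoing literals. Hence all clauses have size at most $M=q^{dq}$ for a suitable constant $d\ge2$.

**The number of features.** Let $E_a=\{x\in X\mid\chi_a(x)=1\}$, which is nonempty by property 3. The clause $\Pi(E_a)$ covers every $x\in E_a$ by projection. It contains a path labelled $f_{1,a_1},\dots,f_{q,a_q}$ from the head to $acc$, so it covers no other example.

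Apply Lemma 3 with $\rho=2^{-q-2}$ and $L=M^c$. Then $\beta=2^{-q-4}M^{-c}$. For large $q$ we have $\beta\ge M^{-c-1}$ and $\beta^2/2\ge\gamma$. The number of features is therefore at least $|A|\gamma=2^{3q^2/4}$. Since $q=\Theta(\log M/\log\log M)$, the theorem follows. $\square$
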